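\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sat}{\vDash}
\newcommand{\poly}{{\rm poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill\ensuremath{\Box}}

\begin{document}
\begin{frontmatter}

\title{Bounded Extendable Contracts for Stable Linear Systems: Polynomial-Time Verification with Polynomial Conservatism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Assume/guarantee contracts given by linear inequalities can be verified by $k$-induction, which amounts to solving linear programs. The method is sound, but it may need a depth exponential in the bit size of the data, however wide the margin by which the guarantees hold. In this paper, we consider Schur stable discrete-time linear systems with a polytope of initial states, and linear contracts with bounded, extendable assumptions, all with rational data. We give a sound, deterministic, polynomial-time test. It accepts whenever each guarantee holds with a margin of order $n^{5/2}\log(2n/(1-\rho))$ times the range of the signal it constrains, where $n$ is the number of states and inputs and $\rho$ is the spectral radius. If the assumptions are symmetric about a constant input, a margin of order $\sqrt n$ suffices. The exponent $1/2$ cannot be lowered unless ${\rm NP}\subseteq{\rm BPP}$.
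\end{abstract}

\end{frontmatter}

\section{Introduction}
Large engineering systems are designed one component at a time. Contracts support this practice by recording what a component may assume about its environment and what it must guarantee in return (\cite{Benveniste2018}). Their usefulness depends on a verification procedure which is fast, and which does not reject components that meet their specifications comfortably.

For discrete-time linear systems and contracts given by linear inequalities, \cite{Sharf2020} developed a procedure based on $k$-induction and linear programming (LP). Their main theorem shows that finitely many LPs give a sufficient condition for satisfaction. It also determines, for bounded contracts, the depth at which these LPs have finite values. \cite{Sharf2021} extended the method to contracts with longer memory and to perturbed systems, keeping the same induction step. That step can be very conservative. For a second-order filter, it may need a depth of about $1/(1-\rho)$, where $\rho$ is the spectral radius, even if the output never comes near its bound. This depth is exponential in the bit size of the data. Bounds on the analogous depth for maximal admissible sets are studied by \cite{Ossareh2023}.

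Efficient estimates are known for simpler problems. For a system at rest with a magnitude-bounded input, \cite{Boyd1987} bound the peak gain by the RMS gain, up to a factor linear in the order, and \cite{Abedor1996} bound it using linear matrix inequalities (LMIs). For stable systems without inputs, a recent preprint (\cite{Peaks}) approximates the peak norm of the matrix powers in polynomial time, within essentially the square root of the degree, and proves inapproximability results. Contracts are harder in two ways. Their assumptions have memory, so the worst input solves a constrained control problem over an exponentially long horizon. They may also be asymmetric, as in a buffer which fills slowly and can be emptied at once.

In this paper we supply a converse to the soundness theorem of \cite{Sharf2020}, for a new test which runs in polynomial time. We treat rational data, Schur stable systems with a polytope of initial states, and assumptions which are bounded and extendable. Theorem \ref{thm.Main} shows that the test is sound, and that it accepts every contract satisfied with margin $c_0n^{5/2}\log(2n/(1-\rho))$. Here $c_0$ is an absolute constant, $n$ is the number of states and inputs, and the margin is measured relative to the range of the constrained signal. No symmetry or interior point is required. For assumptions symmetric about a constant input, margin $c_0\sqrt n$ suffices, and Theorem \ref{thm.Hard} shows that this exponent is optimal unless ${\rm NP}\subseteq{\rm BPP}$. The main new ingredients are two facts about extendable assumptions: nearly admissible inputs can be corrected over exponentially long horizons, and small LPs determine the slack available at each time scale.

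The paper proceeds as follows. Section \ref{sec.AG} recalls linear contracts and defines margins. Section \ref{sec.Comp} constructs and analyzes the test. Section \ref{sec.Hard} presents examples which are hard for every test.

\paragraph*{Notation}
Inequalities and absolute values of vectors are entry-wise, $\mathbf 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Time intervals consist of integers, and step $k$ leads from time $k$ to time $k+1$. We write $\poly$ for a quantity bounded by a fixed polynomial in the bit size of the input. Constants in $O(\cdot)$ are absolute.

\section{Assume/Guarantee Contracts and Margins}\label{sec.AG}
This section fixes the class of problems and reduces verification to estimating the peak of a scalar signal. The framework is that of \cite{Sharf2020}. A system $\Sigma=(\X_0,A,B,C,D)$ obeys
\begin{align*}
x(k+1)&=Ax(k)+Bd(k),\qquad x(0)\in\X_0,\\
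y(k)&=Cx(k)+Dd(k),
\end{align*}
with $n_x\ge1$ states and $n_d\ge1$ inputs, and we let $n=n_x+n_d$. A linear contract $\C=(\D,\Omega)$ has assumptions and guarantees
\begin{align}
A^1d(k+1)+A^0d(k)&\le a^0,\quad\forall k\in\N,\label{eq.D}\\
G^1\left[\begin{smallmatrix}d(k+1)\\y(k+1)\end{smallmatrix}\right]+G^0\left[\begin{smallmatrix}d(k)\\y(k)\end{smallmatrix}\right]&\le g^0,\quad\forall k\in\N.\label{eq.G}
\end{align}
Inputs obeying \eqref{eq.D} are \emph{admissible}. They form the set $\D$, which is convex and closed under the shift $d(\cdot)\mapsto d(\cdot+1)$. A \emph{trajectory} is a solution of $\Sigma$ with an admissible input, and $\Sigma\sat\C$ means that all trajectories obey \eqref{eq.G}.

The \emph{slack} of a pair $\xi=(\xi^-,\xi^+)$ is $s(\xi)=a^0-A^1\xi^+-A^0\xi^-$, and $s(k)$ denotes the slack of $(d(k),d(k+1))$. Let $\D_\star=\{\xi:s(\xi)\ge0\}$ and $P=\{\xi^-:\xi\in\D_\star\}$. The assumptions are \emph{extendable} if $\xi^+\in P$ for all $\xi\in\D_\star$. Every finite input obeying \eqref{eq.D} then extends to an admissible one.

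\begin{definition}\label{def.Instance}
An \emph{instance} is a pair $(\Sigma,\C)$ with rational data such that $A$ has spectral radius $\rho<1$, the sets $\X_0=\{x:Hx\le h^0\}$ and $\D_\star$ are non-empty and bounded, and the assumptions are extendable.
\end{definition}

\begin{definition}
Let $w_i^{\min}$ and $w_i^{\max}$ be the infimum and supremum of row $i$ of the left-hand side of \eqref{eq.G}, over all trajectories and times. We say that $\Sigma$ satisfies $\C$ \emph{with margin $K\ge0$} if
\[
w_i^{\max}+K(w_i^{\max}-w_i^{\min})<g_i^0,\quad\forall i.
\]
\end{definition}

A test is \emph{sound} if it accepts only when $\Sigma\sat\C$. We measure its conservatism by the margin which ensures acceptance.

Let us recall the test of \cite{Sharf2020}. Let $\theta_{N,\ell}$ be the largest violation of \eqref{eq.G} at step $N$ by signals which start at time $N-\ell$, obey the dynamics and the assumptions, and meet the guarantees at the $\ell$ preceding steps. The first state lies in $\X_0$ if $N=\ell$, and is free otherwise. Their theorem gives $\Sigma\sat\C$ whenever $\theta_{N,N}\le0$ for $N<\ell$ and $\theta_{\ell+1,\ell}\le0$. No margin ensures that this happens at a polynomial depth.

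\begin{exam}
Take $K\ge1$, an integer $b\ge1$, $\alpha=1-2^{-b}$, $\X_0=\{0\}$, and
\begin{align*}
x_1(k+1)&=\alpha x_1(k)+(1-\alpha)d(k)/(4K),\\
x_2(k+1)&=\alpha x_2(k)+(1-\alpha)x_1(k),\qquad y=x_2.
\end{align*}
Assume $|d(k)|,|d(k+1)|\le1$, and require $|y(k)|,|y(k+1)|\le1$. As $|y|\le1/(4K)$, the contract holds with margin $K$. However, for $1\le\ell<2^b-1$, the free response $k\alpha^k/(\ell\alpha^\ell)$ lies in $[0,1]$ for $k\le\ell$ and exceeds $1$ at $k=\ell+1$. Thus $\theta_{\ell+1,\ell}>0$ for all these $\ell$, and $\theta_{1,0}=\infty$.
\end{exam}

\begin{remark}
Stability is not assumed by \cite{Sharf2020}, but it is implicit when their test succeeds with $\theta:=\theta_{\ell+1,\ell}<0$ and the guarantees bound the output. Indeed, from step $\ell$ on, the slacks of \eqref{eq.G} along a fixed trajectory then lie in some interval $[|\theta|,M]$. Divide the rows of the left-hand side of \eqref{eq.G} for a free response by these slacks. If the ratios are at most $t>0$ on $\ell$ consecutive steps, adding $1/t$ times the response to the trajectory shows that they are at most $(1-|\theta|/M)t$ on the next step. Applying this to the response and its negative shows that all observable modes are stable.
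\end{remark}

\subsection{Reduction to a Peak Value}
Averaging the pairs of an admissible input over longer and longer windows shows that $\D_\star$ contains a point $(d^*,d^*)$, and LP finds one. We move the origin to $d^*$ and its equilibrium state, so that $0\in\D$ and $a^0\ge0$. We treat the rows of \eqref{eq.G} separately. Each has the form $w(k)\le g$, where
\[
w(k)=c_d^\top\left[\begin{smallmatrix}d(k)\\d(k+1)\end{smallmatrix}\right]+c^\top x(k).
\]
Let $V$ be the supremum of $|w(k)|$ over all trajectories and times, and let $V_T$ be the same supremum for $k\le T$. The zero input gives $w(k)\to0$, so $w^{\min}\le0\le w^{\max}$. Therefore,
\begin{equation}\label{eq.Margin}
\text{margin }K\implies KV<g.
\end{equation}
We also define
\[
\|x\|_o=\sup_{\tau\in\N}|c^\top A^\tau x|,\quad X(a,b)=\sum_{a\le k<b}A^{b-1-k}Bd(k).
\]

\begin{prop}\label{prop.Basic}
The following claims hold for any instance:
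\begin{itemize}
\item We have $\|x\|_o\le V$ on $\X_0$. For $d\in\D$, the response from $x(0)=0$ satisfies $|w(k)|\le2V$, and $\|X(a,b)\|_o\le4V$.
\item We have $\sum_k\|A^k\|\le2^{\poly}$. One can compute in polynomial time an integer $J\ge1$, with $J\le\poly$ and $J=O(\log(2n/(1-\rho)))$, such that $V\le2V_T$ for $T=2^J$.
\end{itemize}
\end{prop}
\begin{pf}
The zero input gives the bound on $\X_0$, and subtracting a free response gives the bound $2V$. The number $c^\top A^\tau X(a,b)$ is the difference at time $b+\tau$ between the responses started from the zero state at times $a$ and $b$. This proves the first claim.

For the second, let $\eta_k$ be the sum of the absolute coefficients of the remainder of $t^k$ modulo the characteristic polynomial of $A$. In Newton's interpolation formula for this remainder, the $r$-th divided difference has modulus at most $\binom kr\rho^{k-r}$. Hence, for $k\ge n_x$,
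\[
\eta_k\le\sum_{r<n_x}\tbinom kr\rho^{k-r}2^r\le(2k)^{n_x}\rho^{k-n_x}.
\]
Also, $1-\rho^2\ge2^{-n_x^2}|\det(I-A\otimes A)|\ge2^{-\poly}$. As $\|A^k\|\le\eta_k\max_{r<n_x}\|A^r\|$, the bound on the sum follows. Testing the stability of $A/(1-2^{-t})$ for $t=1,2,\ldots$ determines $1-\rho$ within a factor of two. We can thus find $J$ of the stated size with $T\ge n_x$ and $\eta_T\le1/3$.

Take a trajectory and $N>T$. Restart the system from a point of $\X_0$ at time $N-T$, keeping the input, and call the resulting signal $\tilde w$. The difference $w(N-T+k)-\tilde w(k)$ has the form $c^\top A^kx$. The Cayley--Hamilton theorem gives
\[
|w(N)|\le V_T+\tfrac13\big(V_T+\max_{k<N}|w(k)|\big),
\]
so $|w(N)|\le2V_T$ by induction. \done
\end{pf}

\section{Computational Tools for Verification}\label{sec.Comp}
The horizon $T$ may be exponentially long, so we cannot write down the LPs defining $V_T$. Instead, we replace pointwise constraints by energy constraints on dyadic windows, which can be handled by few LMIs. We first quantify the loss in this replacement. We then study extendable assumptions, and finally construct the test.

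\subsection{Quadratic Bounds on Long Windows}
Let $z(k)=(d(k),x(k))\in\R^n$. By a \emph{sequence} we mean an arbitrary sequence in $\R^n$, which need not obey the dynamics. A \emph{channel} is a scalar signal $\phi(k)$ given by a fixed linear function of $(z(k),z(k+1))$. Its \emph{energy} on a window is the sum of $\phi(k)^2$ over the window.

We begin with a discrete form of an inequality for shift-invariant spaces due to \cite{Borwein2006}; see also \cite{Erdelyi2020}.

\begin{lem}\label{lem.Point}
Let $\mathcal W_L\subseteq\R^L$, $L\ge1$, be subspaces of dimension at most $r$. Suppose that any $L$ consecutive entries of a vector in $\mathcal W_S$ form a vector in $\mathcal W_L$. Then, for $v\in\mathcal W_S$ and $0\le k<S$,
\[
v(k)^2\le r\|v\|^2/\min(k+1,S-k).
\]
\end{lem}
\begin{pf}
Let $L=\min(k+1,S-k)$. The orthogonal projector onto $\mathcal W_L$ has trace at most $r$, so some diagonal entry, say the $i$-th, is at most $r/L$. Thus $v'(i)^2\le(r/L)\|v'\|^2$ on $\mathcal W_L$. Apply this to the $L$ consecutive entries of $v$ having $v(k)$ in position $i$. \done
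\end{pf}

\begin{lem}\label{lem.Flat}
Fix finitely many channels $\phi_i$, a sequence $z$, and times $a\le b$. Let $e_i$ be the energy of $\phi_i$ on $[a,b)$. There is a sequence, equal to $z$ at times $k\le a$ and $k\ge b$, whose channels $\phi_i^\flat$ satisfy
\[
\phi_i^\flat(k)^2\le\frac{2ne_i}{\min(k-a+1,b-k)},\quad a\le k<b.
\]
\end{lem}
\begin{pf}
Call the values of all channels on consecutive steps an array. Given weights $\lambda_i>0$, equip arrays with the inner product $\sum_{i,k}\lambda_i\phi_i(k)\phi_i'(k)$. Among the arrays of sequences $z(0),\ldots,z(L)$, let $\mathcal A_L$ be the orthogonal complement of those with $z(0)=z(L)=0$. Then $\dim\mathcal A_L\le2n$. A sequence with zero ends can be padded with zeros, so any $L$ consecutive steps of an array in $\mathcal A_S$ form an array in $\mathcal A_L$. Lemma \ref{lem.Point} therefore applies to each channel, with $r=2n$.

For $t\ge1$, minimize $\sum_i\exp(t(\|\phi_i\|^2-e_i))$ over the affine space of arrays of sequences agreeing with $z$ at times $a$ and $b$. A minimizer exists. By the first-order condition, it lies in $\mathcal A_{b-a}$ for the weights $\lambda_i=\exp(t(\|\phi_i\|^2-e_i))$. Comparison with $z$ gives $\|\phi_i\|^2\le e_i+(\log I)/t$, where $I$ is the number of channels. A limit point as $t\to\infty$ has the required property. \done
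\end{pf}

We call this operation \emph{flattening} on $[a,b)$. The bound is poor near the ends, which we repair by making them random. Suppose $a$ and $b$ are each uniform on at least $M$ consecutive integers, and that $e_i\le e$ always. As $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, we get
\begin{equation}\label{eq.Avg}
\E\big[1_{a\le k<b}\,|\phi_i^\flat(k)|\big]\le4\sqrt{2ne/M},\quad\forall k.
\end{equation}
We will use the breakpoints
\begin{equation}\label{eq.Break}
t_{-1}=0,\qquad t_r\text{ uniform on }(2^{r-1},2^r],\quad r\ge0.
\end{equation}
Note that $t_0=1$, that $M=2^{r-2}$ is valid for $[t_{r-1},t_r)$, and that a given step can belong to this interval for at most two values of $r$.

Bounds under energy constraints have quadratic certificates, by convex duality.

\begin{lem}\label{lem.Dual}
Let $Q_i$ be positive semidefinite quadratic forms, $e_i>0$, and $F$ a linear form. If $|F(z)|\le\gamma$ whenever $Q_i(z)\le e_i$ for all $i$, then $F^2\le\sum_i\lambda_iQ_i$ for some $\lambda\ge0$ with $\sum_i\lambda_ie_i\le\gamma^2$.
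\end{lem}
\begin{pf}
The origin is strictly feasible, so there is $\mu\ge0$ with $F-\sum_i\mu_iQ_i\le\gamma-\mu^\top e$. Scaling $z$ gives $F^2\le4(\gamma-\mu^\top e)\sum_i\mu_iQ_i$. Finally, $4(\gamma-\mu^\top e)\mu^\top e\le\gamma^2$. \done
\end{pf}

We call $\sum_i\lambda_ie_i$ the \emph{cost} of the certificate. To find certificates on long windows, we use the doubling idea familiar from Riccati equations (\cite{Anderson1978}). Let $k_0<\dots<k_p$ be times with $k_b-k_{b-1}=2^{l_b}$, and consider the requirement that
\begin{equation}\label{eq.Long}
\psi(z(k_0),\ldots,z(k_p))+\sum_{b=1}^p\sum_{k=k_{b-1}}^{k_b-1}\varphi_b(z(k),z(k+1))\ge0
\end{equation}
for all sequences. Here the $\varphi_b$ are quadratic forms and $\psi$ is a quadratic polynomial. Their coefficients, and the cost, are rational affine functions of multipliers $\lambda\ge0$.

\begin{lem}\label{lem.Double}
Given rationals $t$, $M\ge1$ and $\eps\in(0,1)$, there is an algorithm which either fails or returns $\lambda\ge0$ of cost at most $t+\eps$ for which the left-hand side of \eqref{eq.Long} is always at least $-\eps(1+\sum_k\|z(k)\|^2)$. It does not fail if \eqref{eq.Long} has a solution of cost at most $t$ with $\|\lambda\|\le M$. Its running time is polynomial in the bit size of the data, with the times $k_b$ written in binary.
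\end{lem}
\begin{pf}
Put $\varphi_{b,0}=\varphi_b$, and introduce unknown quadratic forms $\varphi_{b,r}$, $1\le r\le l_b$. Consider the LMIs stating that, identically,
\begin{gather*}
\varphi_{b,r}(z,z')+\varphi_{b,r}(z',z'')\ge\varphi_{b,r+1}(z,z''),\\
\psi+\textstyle\sum_b\varphi_{b,l_b}(z(k_{b-1}),z(k_b))\ge0.
\end{gather*}
They have polynomial size, and they imply \eqref{eq.Long} by induction on $r$.

Conversely, suppose \eqref{eq.Long} holds. Define $\varphi_{b,r}(z,z')$ as the infimum of the sum of $\varphi_b$ over $2^r$ steps from $z$ to $z'$. Zero intermediate points give an upper bound. For a lower bound, place these steps at time $k_{b-1}$, set all other points to zero, and use \eqref{eq.Long}. Only $\psi$ and at most two other steps contribute, and they depend only on $z,z'$. The infimum is thus a finite quadratic form, with coefficients bounded by $2^{\poly}$ when $\|\lambda\|\le M$. These forms solve the LMIs.

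Relax each LMI by $\eps'I$ and the cost by $\eps$. For a suitable $\eps'\ge2^{-\poly}$, any solution gives the stated inequality. If an exact solution exists, the relaxed set contains a ball of radius $2^{-\poly}$ inside a known ball of radius $2^{\poly}$. The ellipsoid method then finds a point in polynomial time (\cite{GLS1988}). \done
\end{pf}

\subsection{Extendable Assumptions on Long Windows}
Numerical work requires relaxing the assumptions slightly. Correcting the resulting errors one step at a time could amplify them by a factor exponential in the horizon. Extendability lets us avoid this.

\begin{lem}\label{lem.Shadow}
For any instance, integer $S\ge1$ and rational $\eps\in(0,1)$, one can compute $\delta>0$, with $\log(1/\delta)$ polynomial in the size of the instance, $\log S$ and $\log(1/\eps)$, with the following property. If $d(0),\ldots,d(S)$ satisfy $s(k)\ge-\delta\mathbf 1$ for $k<S$, then some $\hat d\in\D$ satisfies $\|\hat d(k)-d(k)\|\le\eps$ for $k\le S$.
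\end{lem}
\begin{pf}
Describe $P$ by inequalities of polynomial bit size each, and rescale them to have unit normals. Let $\beta\ge2$ bound the number of vertices $v$ of $\D_\star$, its diameter, and the reciprocal of any positive slack of these inequalities at a point $v^-$. Let it also be so large that every $\xi$ with $s(\xi)\ge-\delta\mathbf 1$ is within $\beta\delta$ of $\D_\star$ (\cite{Hoffman1952}). Standard size estimates allow an a priori choice $\beta=2^{\poly}$ (\cite{Schrijver1986}). Put
\[
\eta=\frac{\eps}{16\beta S},\quad\zeta=\frac{\eta^2}{16\beta^3S},\quad\vartheta_j=\zeta^{n_d+2-j},\quad\delta=\vartheta_0.
\]
Choose $\xi_k\in\D_\star$ within $\beta\delta$ of $(d(k),d(k+1))$ for $k<S$. The \emph{jumps} $\|\xi_{k-1}^+-\xi_k^-\|$ are at most $2\beta\delta$. By extendability, continue this chain forever without further jumps. We modify it in three stages.

First, we mix the chain with its shifts. Write $\xi_k=\sum_v\mu_v(k)v$ as a convex combination of vertices. Let $\alpha=1-1/(2S)$ and
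\[
\tilde\xi_k=(1-\eta)\xi_k+\eta(1-\alpha)\sum_{i\ge0}\alpha^i\xi_{k+i}.
\]
Each point moves by at most $\eta\beta$, and the jumps remain at most $2\beta\delta$. The numbers $\omega_v(k)=\sum_{i\ge k}\alpha^i\mu_v(i)$ are non-increasing in $k$. For $k<S$ we have $\alpha^k\ge1/2$, so the weight of $v$ in $\tilde\xi_k$ lies between $\eta\omega_v(k)/(2S)$ and $2\omega_v(k)$.

Second, we round to faces. Let $F_j(k)$ be the smallest face of $P$ containing all $v^-$ with $\omega_v(k)>\vartheta_j$. It can only shrink as $j$ or $k$ grows. It is non-empty for $j\le n_d+1$ and $k<S$, since some $\omega_v(k)$ is at least $1/(2\beta)$. Starting from $j(-1)=0$, let $j(k)$ be the least $j\ge j(k-1)$ with $F_j(k)=F_{j+1}(k)$. Every increment of $j$ lowers the dimension of the current face, and no increment of $k$ raises it. Hence $j(k)$ exists and is at most $n_d$.

Write $j=j(k)$. Delete from $\tilde\xi_k$ the vertices with $v^-\notin F_j(k)$, and renormalize the weights to obtain $\bar\xi_k\in\D_\star$. This moves the point by at most $2\beta^2\vartheta_j$. As $j(k-1)\le j$,
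\begin{equation}\label{eq.Jump}
\|\bar\xi_{k-1}^+-\bar\xi_k^-\|\le5\beta^2\vartheta_j.
\end{equation}
Consider an inequality describing $P$. If it is tight on $F_j(k)$, it is tight at $\bar\xi_k^-$. Otherwise, since $F_j(k)=F_{j+1}(k)$, it is strict at some $v^-$ with $\omega_v(k)>\vartheta_{j+1}$. This vertex was not deleted, so the slack at $\bar\xi_k^-$ is at least
\begin{equation}\label{eq.Room}
\eta\vartheta_{j+1}/(2S\beta)\ge5\beta^2\vartheta_j/\eta.
\end{equation}

Third, we remove the jumps. For $1\le k<S$, define $p_k$ by $\bar\xi_{k-1}^+=(1-\eta)\bar\xi_k^-+\eta p_k$. Then $p_k\in P$. Indeed, the tight inequalities hold at $p_k$ because $\bar\xi_{k-1}^+\in P$, and the others hold by \eqref{eq.Jump} and \eqref{eq.Room}. Take $d^k\in\D$ with $d^k(0)=p_k$, and define
\[
\hat\xi_k=(1-\eta)^k\bar\xi_k+\sum_{i=1}^k\eta(1-\eta)^{i-1}\big(d^i(k-i),d^i(k-i+1)\big).
\]
These points are convex combinations of points of $\D_\star$, and $\hat\xi_{k-1}^+=\hat\xi_k^-$. They are therefore the first $S$ pairs of an admissible input. The total displacement is at most $\beta\delta+\eta\beta+2\beta^2\zeta+S\eta\beta\le\eps$. \done
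\end{pf}

Under asymmetric assumptions, a slack may be large at rare moments, or only near time zero. The next lemma computes how much slack is available on the time scale $L$. It gives an upper bound on average for all inputs, and one input which attains a fraction of this bound throughout a window. The binomial averaging in the proof is a discrete form of uniformization (\cite{Jensen1953}).

\begin{lem}\label{lem.Budget}
Take an instance, $L=2^l$ with $1\le l\le J$, and a rational $\delta>0$. One can compute in polynomial time a vector $\sigma\ge a^0$ such that:
\begin{itemize}
\item Every $d\in\D$ satisfies $\sum_{k=t}^{t+L-1}s(k)\le2L\sigma$ for all $t\ge5L$.
\item Some $d^\circ\in\D$ satisfies $s(k)\ge(\sigma-\delta\mathbf 1)/(30n_d)$ for all $0\le k<L$.
\end{itemize}
\end{lem}
\begin{pf}
Let $m=\min(L,m_0)$, with $m_0\ge12$ fixed below, and let $p=m/L$. Let $Y_k$ count the successes in the first $k$ of a series of independent trials with success probability $p$. If $m<m_0$, then $Y_k=k$, and the probability estimates below hold trivially. For each row $i$, solve the LP
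\begin{align*}
\sigma_i=\max~&~\frac1m\sum_{r=4m}^{7m}s_i(\xi_r)\\
{\rm s.t.}~&~\xi_r\in\D_\star,&&0\le r\le7m,\\
&~\xi_r^-=(1-p)\xi_r^++p\,\xi_{r-1}^+,&&1\le r\le7m.
\end{align*}
The zero solution shows that $\sigma\ge a^0$.

For the first claim, take $d\in\D$. The numbers $\pi_r(k)=p\Pr(Y_k=r)$ sum to one over $k$, as $\pi_r(k)$ is the probability that success $r+1$ occurs at trial $k+1$. For $r\ge1$, they satisfy $\pi_r(0)=0$ and $\pi_r(k+1)=(1-p)\pi_r(k)+p\pi_{r-1}(k)$. Hence $\xi_r=\sum_k\pi_r(k)(d(k),d(k+1))$ is feasible. For $5L\le k<6L$, Chebyshev's inequality gives $\Pr(4m\le Y_k\le7m)\ge1/2$. Thus $\sigma_i\ge\frac1{2L}\sum_{k=5L}^{6L-1}s_i(k)$, and shifting $d$ proves the claim.

For the second claim, take an optimal solution for row $i$, and average it backwards:
\[
\chi_t=\E\,\xi_{\max(7m-Y_t,0)}\in\D_\star,\quad0\le t<5L.
\]
The equality constraints and Chernoff's bound give
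\[
\|\chi_{t+1}^+-\chi_t^-\|\le2^{\poly}\Pr(Y_{5L}\ge7m)\le2^{\poly}e^{-m_0/4}.
\]
For $j\le3m$, we also have $\sum_{t<4L}\pi_j(t)=\Pr(Y_{4L}>j)\ge1/2$ by Chebyshev's inequality. Therefore $\sum_{t<4L}s_i(\chi_t)\ge L\sigma_i/2$. Read in the order $\chi_{5L-1},\ldots,\chi_0$, the pairs define an input which violates \eqref{eq.D} by at most $2^{\poly}e^{-m_0/4}$. For a suitable $m_0\le\poly$, Lemma \ref{lem.Shadow} gives $d^i\in\D$ with
\[
\sum_{k=L}^{5L-1}s_i(k)\ge L(\sigma_i-\delta)/2.
\]

It remains to serve all rows at once. Let $v_i\in\D_\star$ be the mean pair of $d^i$ on $[L,5L)$. A non-negative affine function on a convex body of dimension $r$ is, at the centroid, at least $1/(r+1)$ times its maximum (the Minkowski--Radon theorem). Write the centroid of ${\rm conv}\{v_i\}$ as a convex combination of the $v_i$, and combine the $d^i$ with the same weights. The resulting input satisfies the last inequality for all $i$, with the right-hand side divided by $2n_d+1$. Let $d^\circ$ be the average of its shifts by $0,\ldots,5L-1$. For $k<L$, this average includes all steps of $[L,5L)$, so the slack is at least $(\sigma-\delta\mathbf 1)/(10(2n_d+1))$. As slacks are non-negative, the claim follows. \done
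\end{pf}

\subsection{Verifying General Contracts}
We now give a procedure which takes a rational level $R>0$, succeeds if $V\le R$, and certifies a multiple of $R$ when it succeeds. Let $u(k)$ collect the channels
\[
A^1d(k+1)+A^0d(k),\qquad x(k+1)-Ax(k)-Bd(k),
\]
which we call the assumption rows and the dynamics rows.

The proofs use tolerances $\delta$ and $\eps$, chosen in this order. By Proposition \ref{prop.Basic}, the horizon, all trajectories, and the gain from errors in $d$ or in the dynamics to $x$ are at most $2^{\poly}$. Together with Lemma \ref{lem.Shadow}, this shows that ``small enough'' below always allows tolerances with polynomially many bits.

\begin{prop}\label{prop.General}
There is a polynomial-time procedure which, given an instance, a row of \eqref{eq.G} and $R$, succeeds if $V\le R$. Its success implies $V\le O(n_xn_d\sqrt n\,J)R$.
\end{prop}
\begin{pf}
For $0\le j\le J$, define the quadratic form
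\[
\Gamma_j(x)=2^{-j-2}\sum_{0\le\tau<2^{j+2}}(c^\top A^\tau x)^2\le\|x\|_o^2.
\]
Lemma \ref{lem.Point}, applied to free responses, gives
\begin{equation}\label{eq.Gram}
(c^\top A^\tau x)^2\le4n_x\Gamma_j(x),\quad2^j-1\le\tau\le3\cdot2^j.
\end{equation}
Repeated squaring with rounding computes rational forms approximating $\Gamma_j$ from above and below within $\eps\|x\|^2$. This takes polynomial time, as each of the $j+2$ doublings amplifies errors by at most $2^{\poly}$.

\emph{Direct checks.} The procedure checks by LP that $|c_d^\top\xi|\le2R$ on $\D_\star$. It also writes the upper approximation of each $\Gamma_j$ as a sum of at most $n_x$ weighted squares of linear forms, and checks by LP that each of these is at most $25R^2$ on $\X_0$ and on $BP$. If $V\le R$, these checks pass by Proposition \ref{prop.Basic}. If they pass, \eqref{eq.Gram} gives
\begin{equation}\label{eq.Direct}
|c^\top A^\tau x|\le10n_xR,\quad x\in\X_0\cup BP,~\tau\le T.
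\end{equation}

\emph{Window certificates.} For each $L=2^l$, $1\le l\le J$, compute $\sigma$ from Lemma \ref{lem.Budget}. Let $f$ equal $\sigma+\delta\mathbf 1$ on the assumption rows and $\delta\mathbf 1$ on the dynamics rows. Let $W$ range over the windows $[0,2^r)$ and $[L-2^r,L)$, $0\le r\le l$. For each $j\le J$, the procedure searches for non-negative multipliers such that all sequences satisfy
\begin{equation}\label{eq.Cert}
\Gamma_j(x(L))\le\lambda_0\|x(0)\|^2+\sum_{W,i}\lambda_{W,i}\sum_{k\in W}u_i(k)^2,
\end{equation}
with cost $\lambda_0\delta^2+\sum_{W,i}\lambda_{W,i}|W|f_i^2\le\gamma^2$, where $\gamma=6000n_d\sqrt nR$. The cost bounds all multipliers by $\gamma^2/\delta^2$. We can thus use Lemma \ref{lem.Double}, with the lower approximation of $\Gamma_j$. The procedure succeeds if all checks pass and no search fails.

\emph{Existence of certificates.} Suppose $V\le R$. First consider a sequence with $\|x(0)\|\le\delta$ and $|u(k)|\le f$ for $k<L$. The input $d^\circ+d/(30n_d)$ has slack at least $-\delta\mathbf 1$ on $[0,L)$, so it is close to an admissible input by Lemma \ref{lem.Shadow}. Hence $d$ is close to $30n_d$ times a difference of admissible inputs. For $\delta$ small enough, Proposition \ref{prop.Basic} yields
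\begin{equation}\label{eq.Inner}
\|x(L)\|_o\le30n_d\cdot8R+R\le250n_dR.
\end{equation}

Next, consider a sequence with $\|x(0)\|\le\delta$ for which $u_i$ has energy at most $|W|f_i^2$ on each $W$. Cut $[0,L)$ at the times $t_r$ and $L-t_r$, $r<l$, given by \eqref{eq.Break}, and flatten on every part. Each part, including the middle one, satisfies \eqref{eq.Avg} with $e/M=4f_i^2$. Each step can belong to at most two parts. The expectation of the flattened sequence thus has the original end points and satisfies $|u(k)|\le24\sqrt nf$. Scaling and \eqref{eq.Inner} give $\|x(L)\|_o\le\gamma$.

For each $\tau$, Lemma \ref{lem.Dual} now gives multipliers of cost at most $\gamma^2$ which bound $(c^\top A^\tau x(L))^2$. Averaging them over $\tau<2^{j+2}$ gives \eqref{eq.Cert}, so the procedure succeeds.

\emph{Bounding a typical window.} Conversely, suppose the procedure succeeds. Fix $L,j$, and let $\lambda_{k,i}=\sum_{W\ni k}\lambda_{W,i}$. By homogeneity, every sequence with $x(0)=0$ satisfies
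\[
\Gamma_j(x(L))\le\sum_{k,i}\lambda_{k,i}u_i(k)^2+2\eps\sum_k\|z(k)\|^2.
\]
Identifying $\Gamma_j$ with its matrix, we conclude that $\Gamma_j^{1/2}x(L)$ is the image of the vector $(\sqrt{\lambda_{k,i}}u_i(k),\sqrt{2\eps}z(k))_{k,i}$ under a fixed linear contraction. This contraction has $n_x$ rows, so the squared norms of its columns sum to at most $n_x$. The triangle and Cauchy--Schwarz inequalities give numbers $q_{k,i}\ge0$ with
\begin{gather*}
\sqrt{\Gamma_j(x(L))}\le\sum_{k,i}q_{k,i}|u_i(k)|+\Big(2\eps\sum_k\|z(k)\|^2\Big)^{1/2},\\
\sum_{k,i}q_{k,i}f_i\le\sqrt{n_x(\gamma^2+\eps)}.
\end{gather*}

Take $d\in\D$, and a set $\mathcal I$ of at most $L$ consecutive times, all at least $5L$. Apply this bound to the sequences $(d(a+k),X(a,a+k))_k$, and sum over $a\in\mathcal I$. The dynamics rows vanish. On the assumption rows we have $|u_i|\le a_i^0+s_i$, so for fixed $k$ their sum over $a$ is at most $3L\sigma_i$ by Lemma \ref{lem.Budget}. For $\eps$ small enough, we obtain
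\begin{equation}\label{eq.Typical}
\frac1L\sum_{a\in\mathcal I}\sqrt{\Gamma_j(X(a,a+L))}\le4\sqrt{n_x}\,\gamma.
\end{equation}

\emph{Combining the windows.} As \eqref{eq.Typical} holds only on average, we use a randomly translated dyadic grid, a device from harmonic analysis (\cite{Garnett1982}). Fix $N\le T$, and translate the dyadic intervals by a uniform element of $[0,T)$. Call $[a,a+L)$ \emph{interior} if $L\ge2$, $a\ge5L$ and $a+2L\le N$. Partition $[0,N)$ into the maximal interior grid intervals and the remaining unit intervals. Then $c^\top X(0,N)$ is the sum over the parts of
\[
c^\top A^{N-a-L}X(a,a+L).
\]
The parent of a part is not interior, so $a<11L$ or $a>N-4L$. There are thus at most $14$ unit parts, and \eqref{eq.Direct} bounds each of them.

For $L\ge2$, the possible values of $a$ form at most eight sets $\mathcal I$ as in \eqref{eq.Typical}, and each value occurs with probability at most $1/L$. Within one set, the exponents $N-a-L$ are at least $L$ and differ by less than $L$. They therefore lie in a single range $[2^j,3\cdot2^j]$. Take expectations, use \eqref{eq.Gram} and \eqref{eq.Typical}, and add the direct term and the free response. This gives
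\[
|w(N)|\le2R+150n_xR+64n_xJ\gamma.
\]
Since $V\le2V_T$, the proof is complete. \done
\end{pf}

\subsection{Verifying Symmetric Contracts}
We say the assumptions are \emph{symmetric about a constant input} if $\D_\star$ is centrally symmetric about a point $(d^*,d^*)$. Two-sided magnitude and rate bounds are examples. We use this point as the origin, so that $|A^1\xi^++A^0\xi^-|\le a^0$ on $\D_\star$. Neither $\X_0$ nor the guarantees need to be symmetric. We now bound the energy of $w$ at a constant loss, and pay the factor $\sqrt n$ only once.

\begin{prop}\label{prop.Sym}
For instances with assumptions symmetric about a constant input, there is a polynomial-time procedure which succeeds if $V\le R$, and whose success implies $V\le520\sqrt nR$.
\end{prop}
\begin{pf}
Let $f$ equal $a^0+\delta\mathbf 1$ on the assumption rows and $\delta\mathbf 1$ on the dynamics rows, so all trajectories satisfy $|u(k)|\le f$. Let $v$ stack $1$, $s(0)$ and $h^0-Hx(0)$, so $v\ge0$ on trajectories.

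For each $L=2^j$, $0\le j\le J$, we search for two inequalities, valid for all sequences, using Lemma \ref{lem.Double}. The first is
\begin{equation}\label{eq.Energy}
\sum_{k=0}^{4L-1}w(k)^2\le\lambda_0-v^\top\Lambda v+\sum_{k=0}^{4L-1}\sum_i\lambda_iu_i(k)^2,
\end{equation}
with cost $\lambda_0+4L\sum_i\lambda_if_i^2\le200LR^2$. All multipliers, including the entries of $\Lambda$, are non-negative. Products of slacks are used here as in \cite{Sherali1990}. For the second, let $W_r=[-2^r,2^r)$ and require
\begin{equation}\label{eq.Peak}
w(-1)^2\le\mu_0\sum_{k\in W_j}w(k)^2+\sum_{r=0}^j\sum_i\mu_{r,i}\sum_{k\in W_r}u_i(k)^2,
\end{equation}
with cost $200LR^2\mu_0+\sum_{r,i}2^{r+1}\mu_{r,i}f_i^2\le250^2nR^2$. Both have the form \eqref{eq.Long} after cutting at $0$ and at the times $\pm2^r$.

Suppose all searches succeed. For $\eps$ small enough, \eqref{eq.Energy} bounds the energy of $w$ on $[0,4L)$ by $201LR^2$ along any trajectory. Translating \eqref{eq.Peak} then gives $|w(N)|\le260\sqrt nR$ for $L-1\le N<3L$. These ranges cover all $N\le T$, so $V\le520\sqrt nR$.

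Now suppose $V\le R$. For $\delta$ small enough, Lemma \ref{lem.Shadow} and Proposition \ref{prop.Basic} show that, for $N<4L$,
\begin{equation}\label{eq.Rest}
z(0)=0,~|u(k)|\le f~\forall k\le N\implies|w(N)|\le3R.
\end{equation}

We first construct \eqref{eq.Energy}. LP duality for $N=4L-1$ gives vectors $q_\tau$ with $\sum_\tau f^\top|q_\tau|\le3R$ and $w(N)=\sum_{\tau\le N}q_\tau^\top u(N-\tau)$ whenever $z(0)=0$. Padding sequences with zeros shows that the same identity holds for all $N<4L$. For arbitrary sequences, there are therefore vectors $r_N$ with
\[
w(N)=r_N^\top z(0)+\sum_{\tau\le N}q_\tau^\top u(N-\tau).
\]
By extendability, each point of $\D_\star\times\X_0$ starts a trajectory, so $|r_N^\top z(0)|\le4R$ on this set. Farkas' lemma gives $p_N^\pm\ge0$ with $4R\pm r_N^\top z(0)=v^\top p_N^\pm$. Multiplying these two identities and using Cauchy--Schwarz, we get
\begin{align*}
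w(N)^2\le{}&32R^2-2(v^\top p_N^+)(v^\top p_N^-)\\
&+6R\sum_{\tau\le N}\sum_i|q_{\tau,i}|\,u_i(N-\tau)^2/f_i.
\end{align*}
Summing over $N$ gives \eqref{eq.Energy} with $\lambda_0=128LR^2$ and $\lambda_i=6R\sum_\tau|q_{\tau,i}|/f_i$. The cost is at most $(128+72)LR^2$. Moreover, $|q_{\tau,i}|\le3R/\delta$, so $\|r_N\|\le2^{\poly}$. Choosing $p_N^\pm$ as basic solutions bounds $\Lambda$ by $2^{\poly}$. All other multipliers in \eqref{eq.Energy} and \eqref{eq.Peak} are bounded through the costs.

We turn to \eqref{eq.Peak}. Take a sequence for which $w$ has energy at most $200LR^2$ on $W_j$, and $u_i$ has energy at most $2^{r+1}f_i^2$ on each $W_r$. By Lemma \ref{lem.Dual}, it suffices to show that $|w(-1)|\le250\sqrt nR$. We flatten the sequence in two ways, with channels $u_i$ and $w$. Let $z'$ be obtained by flattening on each of $[-t_r,-t_{r-1})$, $0\le r\le j$. Let $z''$ be obtained by flattening on $[-t_j,t_j)$.

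As $-1$ and $0$ are breakpoints, $w'(-1)=w(-1)$. By \eqref{eq.Avg}, $\E|w''(-1)|\le4\sqrt{800n}R\le114\sqrt nR$. The sequences $z'$ and $z''$ agree up to time $-t_j\ge-L$. For $-L\le k<0$, \eqref{eq.Avg} therefore gives
\[
\E|u'(k)-u''(k)|\le(2\cdot16+12)\sqrt nf.
\]
Hence \eqref{eq.Rest} applies to $\E(z'-z'')/(44\sqrt n)$, started at time $-L$. We conclude that $|w(-1)|\le(132+114)\sqrt nR$. \done
\end{pf}

We can now state the main result.

\begin{thm}\label{thm.Main}
There are an absolute constant $c_0$ and a deterministic polynomial-time test with the following properties. Let $\Sigma$ and $\C$ have rational data, with $A$ of spectral radius $\rho<1$, with $\X_0$ and $\D_\star$ non-empty polytopes given by inequalities, and with extendable assumptions.
\begin{itemize}
\item If the test accepts, then $\Sigma\sat\C$.
\item It accepts if $\Sigma$ satisfies $\C$ with margin $c_0n^{5/2}\log\frac{2n}{1-\rho}$.
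\item If the assumptions are symmetric about a constant input, it accepts whenever $\Sigma$ satisfies $\C$ with margin $c_0\sqrt n$.
\end{itemize}
\end{thm}
\begin{pf}
Symmetry can be checked by LP, since the only possible center is the midpoint of the bounding box of $\D_\star$. Use Proposition \ref{prop.Sym} in the symmetric case and Proposition \ref{prop.General} otherwise. Let $K_0$ be the factor in that proposition, rounded up to an integer. For each row of \eqref{eq.G}, reject if $g\le0$, and otherwise run the procedure with $R=g/K_0$. Accept if all runs succeed.

Acceptance gives $V\le K_0R=g$ for every row, so $\Sigma\sat\C$. If the contract holds with margin at least $K_0$, then \eqref{eq.Margin} gives $g>0$ and $V<R$ for every row, so the test accepts. The bound on $J$ in Proposition \ref{prop.Basic} completes the proof. \done
\end{pf}

\begin{remark}
The LPs of \cite{Sharf2020} can be solved alongside this test at any polynomial depth. The combination keeps all claims of Theorem \ref{thm.Main}, and also accepts every instance which those LPs accept. In an implementation, one would minimize the costs of the certificates instead of fixing them at their worst-case values. We have not tried to optimize the constants.
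\end{remark}

\section{Hard Examples}\label{sec.Hard}
We now show that the exponent in the third claim of Theorem \ref{thm.Main} is optimal. The construction combines known ideas: gap amplification for linear equations modulo two, in the manner of \cite{Hastad2004}, and the encoding of a search problem in the phases of oscillators (\cite{Bell2010,Peaks}).

\begin{thm}\label{thm.Hard}
Fix $\eps\in(0,1/2)$. Unless ${\rm NP}\subseteq{\rm BPP}$, no sound polynomial-time test accepts all instances satisfied with margin $n^{1/2-\eps}$. This holds even if the input and output are scalar and the contract consists of symmetric magnitude bounds.
\end{thm}
\begin{pf}
Let $p$ be an average of signed products of three distinct variables among $\nu_1,\ldots,\nu_r\in\{\pm1\}$. For each fixed integer $q\ge3$, it is NP-hard to distinguish $\max p\ge1-2^{-q}$ from $\max p\le2^{-q}$ (\cite{Hastad2001}). As $p$ is odd, $|p|\le2^{-q}$ in the second case.

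Let $t$ be the least odd integer with $2^t\ge2r+6$, and let $M=2^{(2q+1)t}$, which is polynomial in $r$. Sample $M$ independent products of $t$ random terms of $p$, reduce them using $\nu_i^2=1$, and let $\tilde p$ be their average. Each monomial has odd degree at most $3t$. By Hoeffding's inequality, $|\tilde p-p^t|\le2^{-qt}$ on $\{\pm1\}^r$, except with probability at most $2^{r+1}e^{-r-3}<0.1$. Assume this estimate holds. In the first case, $\max\tilde p\ge(3/4)^t-4^{-t}\ge2^{1-t}$. In the second, multilinearity gives $|\tilde p|\le2^{1-qt}$ on $[-1,1]^r$.

Let $Q=120t2^t$, $\alpha=1-Q^{-r-1}$, and $\omega_i=2\arctan Q^{-i}\in[Q^{-i},2Q^{-i}]$. The rotation by $\omega_i$ is a rational matrix. Define
\[
\nu_i(k)=\alpha^k\cos(k\omega_i),\qquad y(k)=\tilde p(\nu(k)).
\]
Kronecker products of damped rotations realize $y$ as the free response of a stable rational system from a state $x^\circ$, with $n_x\le8^tM$. Take $B=D=0$ with a scalar input, and let $\X_0$ be the segment $[-x^\circ,x^\circ]$. The contract assumes $|d(k)|,|d(k+1)|\le1$ and requires $|y(k)|,|y(k+1)|\le2^{-t-1}$. This is an instance of polynomial size, with $n\le2^{(2q+5)t}$.

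Every sign vector is nearly attained by $\nu(k)$. Indeed, choose integers $k_i\in[0,2\pi/\omega_i]$ for $i=r,\ldots,1$ in turn, so that $(k_r+\dots+k_i)\omega_i$ is within $\omega_i$ of the desired phase $0$ or $\pi$, modulo $2\pi$. The later choices change this phase by at most $8\pi/Q$. For $k=\sum_ik_i\le4\pi Q^r$, we also have $\alpha^k\ge1-4\pi/Q$. Each $\nu_i(k)$ is thus within $40/Q$ of its target, and $\tilde p$ changes by at most $120t/Q=2^{-t}$.

In the first case, $y(k)\ge2^{-t}$ for some $k$, so the contract is violated. In the second, $|y|\le2^{1-qt}$ on all trajectories, so the contract holds with margin $2^{(q-3)t}\ge n^{(q-3)/(2q+5)}$. For large $q$, this is at least $n^{1/2-\eps}$. The test would then distinguish the two cases with error probability below $0.1$. \done
\end{pf}

\section{Conclusions and Future Research}
We gave a sound polynomial-time test for stable linear systems with a polytope of initial states and linear contracts with bounded, extendable assumptions. Its conservatism is polynomial in the dimension and logarithmic in the time constant, whereas $k$-induction of polynomial depth has no such bound. For assumptions symmetric about a constant input, the conservatism is $O(\sqrt n)$, and the exponent is optimal unless ${\rm NP}\subseteq{\rm BPP}$. For general assumptions, a gap remains between the exponents $1/2$ and $5/2$, and we do not know whether the logarithmic factor is needed. Other open directions include marginally stable systems, unbounded assumptions, and a numerical study of the certificates.

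\end{document}
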